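\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Nesterenko's Criterion]{A Short Proof of Nesterenko's Criterion for Unitary Similarity of Nonderogatory Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Unitary similarity, nonderogatory matrices, canonical families}


\begin{abstract}
Nesterenko showed that two nonderogatory upper triangular matrices with the same diagonal are unitarily similar exactly when certain finite families attached to them intersect. We give a short, self-contained proof that names a common member of the families. Zero entries and repeated eigenvalues need no separate treatment, and one member serves for all Schur forms of a matrix with a given diagonal. As a supplement, we show that the families of nearby triangular matrices can be far apart, and prove a Lipschitz bound on their distance when the last columns are normalized first.
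\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $n\ge2$. We call $A,B\in\mathbb{C}^{n\times n}$ \emph{unitarily similar} if $B=UAU^*$ for a unitary matrix $U$. We call $A$ \emph{nonderogatory} if each of its eigenspaces has dimension one.

One classical way to decide unitary similarity is to compare invariants, namely the traces of words in a matrix and its adjoint~\cite{Specht,Pearcy}. Another is to reduce both matrices to a canonical form. Littlewood~\cite{Littlewood} gave an algorithm for this, and Futorny, Horn and Sergeichuk~\cite{FHS} described canonical forms explicitly in the nonderogatory case.

Nesterenko~\cite{Nesterenko} replaced the single canonical form by a finite \emph{canonical family}, whose members come from linear systems for the arguments of the entries of a triangular form. His main result, \cite[Theorem~3.1]{Nesterenko}, says that nonderogatory upper triangular matrices with the same diagonal are unitarily similar if and only if their families intersect. His proof, the only earlier one known to us, takes a basis of the invariant linear functionals of the arguments, bounds their values, and expresses the members of the family through them. It is written for matrices with no zeros above the diagonal, and the changes needed in general are not given.

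We prove the same theorem, for the same families, by naming a point of the intersection. Make the off-diagonal entries of the last column real and nonpositive, and solve Nesterenko's system for the resulting matrix with zero integer parameter. A shift of the unknowns shows that the matrix obtained lies in both families. No invariant functionals are needed, and the argument is the same for every pattern of zeros. The whole proof consists of Lemmas~\ref{lem:diag} and~\ref{lem:system} and the argument following Theorem~\ref{th:main}. Section~\ref{sec:stab}, on stability, is not used in it.

By Schur's theorem, every square complex matrix is unitarily similar to an upper triangular one with the eigenvalues in any prescribed order. For $\psi\in\mathbb{R}^{n-1}$ we always put $\psi_n=0$, and we write
\[
X_\psi=\diag(e^{\ii\psi_1},\ldots,e^{\ii\psi_{n-1}},1).
\]
The reduction to such matrices goes back to Littlewood~\cite{Littlewood} and Mitchell~\cite{Mitchell}; see also \cite[Lemma~5.1]{FHS} and \cite[Lemma~1.1]{Nesterenko}. The last two proofs treat distinct and equal eigenvalues separately. The standard description of the invariant subspaces of a nonderogatory matrix as kernels of polynomials covers both at once.

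\begin{lemma}\label{lem:diag}
Let $\Delta$ and $T$ be unitarily similar nonderogatory upper triangular matrices with the same diagonal $\lambda_1,\ldots,\lambda_n$. Then $T=X_\eta\Delta X_\eta^*$ for some $\eta\in(-\pi,\pi]^{n-1}$.
\end{lemma}

\begin{proof}
Let $p_s(z)=(z-\lambda_1)\cdots(z-\lambda_s)$. The kernel of $p_s(\Delta)$ contains $V_s=\operatorname{span}(e_1,\ldots,e_s)$, by the Cayley--Hamilton theorem for the leading $s\times s$ block. Its dimension is at most $s$, because $p_s(\Delta)$ is a product of $s$ matrices of nullity one. Hence $\ker p_s(\Delta)=V_s$, and likewise $\ker p_s(T)=V_s$. If $T=U\Delta U^*$ with $U$ unitary, then $UV_s=V_s$ for all $s$. So $U$ is triangular and unitary, hence diagonal. Divide it by its last diagonal entry.
\end{proof}

\section{Preliminary constructions}

We recall the construction of~\cite{Nesterenko}. Write the entries of an upper triangular matrix $\Delta$ above the diagonal as
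\begin{equation}\label{eq:polar}
\Delta_{ij}=-r_{ij}e^{\ii\varphi_{ij}},\qquad r_{ij}\ge0,\quad \varphi_{ij}\in[-\pi,\pi),\quad 1\le i<j\le n.
\end{equation}
The minus sign reflects the convention $\varphi_{ij}=\arg\Delta_{ij}-\pi$ of that paper. We call $\varphi$ the \emph{phase vector} of $\Delta$. When $r_{ij}=0$ we take $\varphi_{ij}=0$; this choice does not affect the construction.

Let $N=n(n-1)/2$, and index the coordinates of $\mathbb{R}^N$ by the pairs $i<j$. Define linear maps $D\colon\mathbb{R}^{n-1}\to\mathbb{R}^N$ and $W\colon\mathbb{R}^N\to\mathbb{R}^N$ by
\[
(D\psi)_{ij}=\psi_i-\psi_j,\qquad (Wx)_{ij}=r_{ij}x_{ij}.
\]
Passing from $\Delta$ to $X_\psi\Delta X_\psi^*$ multiplies $\Delta_{ij}$ by $e^{\ii(D\psi)_{ij}}$. For $k\in\mathbb{Z}^N$, consider the following system for $\psi$:
\begin{equation}\label{eq:system}
D^{\top}W(\varphi+2\pi k+D\psi)=0.
\end{equation}
This is the system $R(r)\psi=-b(r,\varphi+2\pi k)$ of~\cite{Nesterenko}, since the coefficients there are $R(r)=D^{\top}WD$ and $b(r,\varphi)=D^{\top}W\varphi$. For a solution $\psi$, put
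\begin{equation}\label{eq:K}
\K(\Delta,k)=X_\psi\Delta X_\psi^*.
\end{equation}
The next lemma justifies the definition. Its proof is the projection argument of \cite[Theorem~2.1]{Nesterenko}, in the form familiar from least squares.

\begin{lemma}\label{lem:system}
System \eqref{eq:system} is solvable, and all its solutions give the same matrix \eqref{eq:K}.
\end{lemma}

\begin{proof}
Let $S=W^{1/2}$. The system says that $-SD\psi$ is the orthogonal projection of $S(\varphi+2\pi k)$ onto the range of $SD$. Thus a solution exists and $SD\psi$ is unique. In particular, $\psi_i-\psi_j$ is unique whenever $\Delta_{ij}\ne0$.
\end{proof}

\section{The canonical family and the algorithm}

The \emph{canonical family} of $\Delta$ is the set $\{\K(\Delta,k):k\in\I\}$, where
\[
\I=\bigl\{k\in\{-1,0,1\}^N:\ k_{in}=0\text{ for all }i<n\bigr\}.
\]
Call an upper triangular matrix \emph{normalized} if its phase vector vanishes at all pairs $(i,n)$, that is, if its entries in these positions are real and nonpositive. Any $\Delta$ becomes normalized after conjugation by $X_\psi$ with $\psi_i=-\varphi_{in}$.

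\begin{theorem}\label{th:main}
Let $\Delta^{(1)}$ and $\Delta^{(2)}$ be nonderogatory upper triangular matrices with the same diagonal. They are unitarily similar if and only if
\[
\K(\Delta^{(1)},k^{(1)})=\K(\Delta^{(2)},k^{(2)})\quad\text{for some }k^{(1)},k^{(2)}\in\I.
\]
Moreover, if $T$ is normalized and nonderogatory, then $\K(T,0)$ lies in the canonical family of every upper triangular matrix $\Delta$ that is unitarily similar to $T$ and has the same diagonal.
\end{theorem}

\begin{proof}
We begin with the last assertion. By Lemma~\ref{lem:diag}, $T=X_\eta\Delta X_\eta^*$ with $\eta\in(-\pi,\pi]^{n-1}$. So $\Delta$ and $T$ have the same $W$, and their phase vectors $\varphi$ and $\tau$ satisfy
\begin{equation}\label{eq:k}
2\pi k_{ij}=(\tau_{ij}-\varphi_{ij})-(\eta_i-\eta_j)\qquad\text{whenever }r_{ij}>0,
\end{equation}
with integers $k_{ij}$. Set the remaining $k_{ij}$ equal to zero. Each bracket in \eqref{eq:k} has modulus less than $2\pi$, so $|k_{ij}|\le1$. For $j=n$ the right side is $-\varphi_{in}-\eta_i\in(-2\pi,2\pi)$, so $k_{in}=0$. Thus $k\in\I$, and
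\[
W(\varphi+2\pi k+D\eta)=W\tau.
\]
Consequently, if $\psi$ solves \eqref{eq:system} for the pair $(T,0)$, then $\psi+\eta$ solves it for the pair $(\Delta,k)$. Therefore
\[
\K(\Delta,k)=X_{\psi+\eta}\Delta X_{\psi+\eta}^*=X_\psi TX_\psi^*=\K(T,0).
\]

If $\Delta^{(1)}$ and $\Delta^{(2)}$ are unitarily similar, normalize one of them to get $T$. Both families then contain $\K(T,0)$. The converse is immediate from \eqref{eq:K}.
\end{proof}

The theorem justifies the algorithm of~\cite{Nesterenko} for nonderogatory matrices $A$ and $B$ with the same characteristic polynomial:
\begin{enumerate}
\item[(i)] Find Schur forms $\Delta^{(1)}=U_1AU_1^*$ and $\Delta^{(2)}=U_2BU_2^*$ with the same diagonal.
\item[(ii)] Compute their canonical families. If these are disjoint, then $A$ and $B$ are not unitarily similar.
\item[(iii)] Otherwise, a common member $X_1\Delta^{(1)}X_1^*=X_2\Delta^{(2)}X_2^*$ gives $B=UAU^*$ with $U=(X_2U_2)^*X_1U_1$.
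\end{enumerate}

\section{Numerical stability}\label{sec:stab}

For $n\ge3$ there is no continuous canonical form for unitary similarity on $\mathbb{C}^{n\times n}$~\cite{Paulsen}. Canonical families were introduced to withstand errors in the triangular form, a property that~\cite{Nesterenko} discusses without a formal statement. Some care is needed, because the phase in \eqref{eq:polar} jumps on the positive real axis. Consider
\[
\Delta(t)=\begin{bmatrix}1&4e^{\ii t}&e^{-\ii t}\\0&2&4e^{\ii t}\\0&0&3\end{bmatrix}.
\]
For small $t>0$ and $k\in\I$, put $\theta=\varphi+2\pi k+D\psi$. System \eqref{eq:system} gives $\theta_{13}=-4\theta_{12}$ and $\theta_{23}=\theta_{12}$, whence
\[
6\theta_{12}=\theta_{12}-\theta_{13}+\theta_{23}=3t-3\pi+2\pi k_{12}.
\]
The $(1,2)$ entries in the family of $\Delta(t)$ are thus $4\ii e^{\ii(t/2+\pi k_{12}/3)}$, with $k_{12}=0,\pm1$. Their imaginary parts tend to $4$ or $2$ as $t\downarrow0$. For $\Delta(-t)$ the phases change sign, and we get the conjugate numbers. So the two families stay apart, although $\Delta(t)-\Delta(-t)\to0$.

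Normalization removes this effect. Let $\|\cdot\|$ denote the largest modulus of an entry. Normalizing $\Delta$ and $\Delta'$ does not change $\min_\eta\|X_\eta\Delta X_\eta^*-\Delta'\|$, so the next theorem applies to the normalizations of any two nearby upper triangular matrices. It makes no claim about the sensitivity of the Schur reduction itself.

\begin{theorem}\label{th:stab}
Let $\Delta$ and $\Delta'$ be normalized upper triangular matrices with $\|X_\eta\Delta X_\eta^*-\Delta'\|\le\varepsilon$ for some $\eta$. Then there are $k,k'\in\I$ such that
\[
\|\K(\Delta,k)-\K(\Delta',k')\|\le5n^3\varepsilon.
\]
\end{theorem}

\begin{proof}
Primes mark the data of $\Delta'$. Take $\eta\in(-\pi,\pi]^{n-1}$ and write
\[
\varphi'-\varphi-D\eta=2\pi m+\delta,\qquad m\in\mathbb{Z}^N,\quad|\delta_{ij}|\le\pi.
\]
At $(i,n)$ the left side equals $-\eta_i$, so we may take $m_{in}=0$. Elsewhere its modulus is less than $4\pi$, so $|m_{ij}|\le2$. Hence $m=k-k'$ with $k,k'\in\I$. The hypothesis gives $|r_{ij}-r'_{ij}e^{\ii\delta_{ij}}|\le\varepsilon$, and therefore
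\begin{equation}\label{eq:small}
|r_{ij}-r'_{ij}|\le\varepsilon,\qquad
r'_{ij}|\delta_{ij}|\le\tfrac{\pi}{2}\,r'_{ij}|e^{\ii\delta_{ij}}-1|\le\pi\varepsilon.
\end{equation}

Let $\theta=\varphi+2\pi k+D\psi$ and $\theta'=\varphi'+2\pi k'+D\psi'$, where $\psi$ and $\psi'$ solve the respective systems. We may assume that $|\theta_{ij}|\le3\pi n$. Indeed, the solutions $\psi$ are exactly the minimizers of $\sum r_{ij}\theta_{ij}^2$. If the sorted list of $\psi_1,\ldots,\psi_n$ has a gap longer than $3\pi$, shorten it to $3\pi$ by translating all values on the side not containing $\psi_n$. No $|\theta_{ij}|$ increases, since $|\varphi_{ij}+2\pi k_{ij}|\le3\pi$. Doing this for every such gap gives the bound.

Now $\theta'-\theta=\delta+D\chi$, where $\chi=\eta+\psi'-\psi$. Subtracting the two systems, we get
\[
D^{\top}W'D\chi=-D^{\top}f,\qquad f=(W'-W)\theta+W'\delta,
\]
and $|f_{ij}|\le\pi(3n+1)\varepsilon$ by \eqref{eq:small}. We use the usual cut estimate for currents in an electrical network. Given $p<q$ with $\chi_p\ne\chi_q$, choose $c$ strictly between these numbers and put $h_i=\mathbf{1}_{\{\chi_i>c\}}-\mathbf{1}_{\{\chi_n>c\}}$. Each entry of $Dh$ is either zero or the sign of the corresponding entry of $D\chi$, and $(Dh)_{pq}\ne0$. Hence
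\[
r'_{pq}|(D\chi)_{pq}|\le(Dh)^{\top}W'D\chi=-(Dh)^{\top}f\le\pi N(3n+1)\varepsilon.
\]
The resulting bound is trivially true when $\chi_p=\chi_q$. Thus the $(p,q)$ entries of $\K(\Delta,k)$ and $\K(\Delta',k')$ differ by at most
\[
|r_{pq}-r'_{pq}|+r'_{pq}|\theta'_{pq}-\theta_{pq}|
\le\bigl(1+\pi+\pi N(3n+1)\bigr)\varepsilon\le5n^3\varepsilon.
\]
Their diagonal entries differ by at most $\varepsilon$.
\end{proof}

\end{document}
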